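\documentclass{article}
\usepackage[round,comma]{natbib}
\usepackage{times,amsmath,amssymb}

\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\oR}{\overline{R}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\eps}{\varepsilon}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Span}{\mathrm{Span}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}

\title{Minimax Policies for Bandit Path Planning\\ and the Limits of Diagonal Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
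\maketitle

\begin{abstract}
We study combinatorial prediction games in which the forecaster sees only the
total loss of its action. For path planning against an adaptive adversary, we
determine the minimax regret of every directed acyclic graph $G$ at every
horizon $n$. Up to universal constants it equals $\min(n,\Gamma(G)\sqrt n)$,
where $\Gamma(G)$ is the value of an explicit concave program over the unit
flows of $G$. The best general bound known before can be too large by a power
of the size of the graph.

The optimal forecaster uses Bregman projections with a diagonal Hessian, on a
rewired copy of $G$. Audibert, Bubeck and Lugosi suspected that diagonal
Hessians are unsuited to bandit feedback. We determine when this is so. If the
convex hull of the action set $\cS\subset\{0,1\}^d$ is an affine slice of the
cube, a diagonal Hessian gives regret $\sqrt{dn\log|\cS|}$ up to logarithmic
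factors. Otherwise the best one, used with the standard loss estimate, has
regret of order $n^{2/3}$.
\end{abstract}

\section{Introduction}

A combinatorial prediction game is specified by a set $\cS\subset\{0,1\}^d$ of
at least two actions and a number $n$ of rounds. In round $t$ the forecaster
draws $V_t\in\cS$. At the same time an adversary, who knows the forecaster's
strategy and the earlier rounds, selects $\ell_t\in[0,\infty)^d$. This paper is
about the {\em bandit game}, where the only feedback is $Y_t=\ell_t^TV_t$. We
adopt the $L_2$ assumption of \citet{ABL11}, namely $\ell_t^Tv\le1$ for all
$v\in\cS$, and their notion of regret:
$$
\oR_n=\E\sum_{t=1}^n\ell_t^TV_t-\min_{v\in\cS}\E\sum_{t=1}^n\ell_t^Tv,
\qquad
R_n(\cS)=\inf_{\text{forecasters}}\ \sup_{\text{adversaries}}\oR_n .
$$
Throughout, we suppose that some $\lambda\in(0,\infty)^d$ satisfies
$\lambda^Tv=1$ for all $v\in\cS$. This holds if all actions have the same number
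of ones, and also in our main example.

\begin{example}[path planning]
Let $G$ be a directed acyclic graph with a source, a sink and $d$ edges, each
lying on a path from the source to the sink. Parallel edges are allowed. The
actions are the incidence vectors of these paths, and their convex hull is the
set of unit flows. One may take $\lambda_e$ proportional to the difference
between the ranks of the ends of $e$ in a topological order.
\end{example}

Bandit path planning has motivated the study of linear bandits since
\citet{AK04} and \citet{MB04}. Regret of order $\sqrt n$ was obtained by
\citet{DHK08}, \citet{AHR08} and \citet{CL12}. \citet{BCK12} proved
$R_n(\cS)=O(\sqrt{dn\log|\cS|})$ for all $\cS$, and the worst case over action
sets is understood up to logarithms \citep{DHK08,CHK17}. For paths,
\citet{MFJRF25} reached the same bound, up to logarithms, efficiently and with
high probability. They also showed that on some graphs it is too large by a
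factor $d^{1/4}$. Thus the size of a graph and its number of paths do not
determine its regret. With full information, by contrast, $\log|\cS|$ nearly
does \citep{FMJRF25}. Sharp bandit bounds are available for particular
families, such as products of multi-armed bandits \citep{MFJRF25} and
$m$-sets \citep{BCC26}. We know of none for general graphs.

A second question concerns the form of optimal policies. \citet{ABL11} treated
the full information and semi-bandit games with Bregman projections based on
functions with a diagonal Hessian, notably {\sc linexp} and {\sc linpoly}. In
the bandit game they reported only $d^2n^{2/3}$ for {\sc linexp} and no bound
for {\sc linpoly}. They expressed the belief that a non-diagonal Hessian is
needed in general.

We answer both questions. Let $\out(a)$ be the set of edges leaving the vertex
$a$, and define
\begin{equation}\label{eq:gamma}
\Gamma(G)=\max_{\text{unit flows }w}\ \sum_{a\neq\text{sink}}
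\Big(\sum_{e\in\out(a)}\sqrt{w_e}-\max_{e\in\out(a)}\sqrt{w_e}\Big).
\end{equation}
The objective is a minimum of concave functions, hence concave. Call $\cS$ a
{\em slice} if its convex hull is the intersection of its affine hull with
$[0,1]^d$. Our conclusions, illustrated in Tables \ref{tab:graphs} and
\ref{tab:diag}, are the following.
\begin{itemize}
\item On every graph and for every $n$, the minimax regret of path planning is
$\min(n,\Gamma(G)\sqrt n)$ up to universal constants. It is attained by
{\sc linpoly} on a graph with $O(d\log d)$ edges that encodes the same paths
(Theorem \ref{th:main}).
\item On every slice, a diagonal Hessian matches the bound of \citet{BCK12} up
to logarithms and a lower order term (Theorem \ref{th:slice}).
\item On every other set, all diagonal Hessians have regret $\Omega(n^{2/3})$
with the standard loss estimate, however they are tuned
(Theorem \ref{th:diaglb}). This proves the belief of \citet{ABL11} and
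identifies the sets to which it applies.
\end{itemize}
Both lower bounds use adaptive adversaries; we do not determine the regret
against oblivious ones. No attempt is made to optimize constants.

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c}
Graph & $\sqrt{dn\log|\cS|}$ & Minimax regret\\ \hline
$d$ parallel edges & $\sqrt{dn\log d}$ & $\sqrt{dn}$\\
stages of $d_1,\dots,d_m\ge2$ parallel edges &
$\sqrt{n\sum_i d_i\sum_i\log d_i}$ & $\sum_i\sqrt{d_in}$\\
all edges $i\to j$, $0\le i<j\le k$ & $k^{3/2}\sqrt n$ & $k\sqrt{n\log k}$
\end{tabular}
\caption{Instances of Theorem \ref{th:main}, up to constants, for
$n\ge\Gamma(G)^2$. The first line is classical and the second was known up to
logarithms.}
\label{tab:graphs}
\end{table}

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|c}
Action set & Examples & Best diagonal forecaster\\ \hline
slice & paths, $m$-sets, permutations & $\widetilde O(\sqrt{dn\log|\cS|}+d^2)$\\
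not a slice & spanning trees of $K_4$ & $\Theta(n^{2/3})$
\end{tabular}
\caption{The two regimes of diagonal forecasters. In the second line the
constants depend on $\cS$.}
\label{tab:diag}
\end{table}

\paragraph{Notation.} We write $K$ for the convex hull of $\cS$ and
$\cH=\Span(\cS-\cS)$. The covariance $\Sigma(p)$ of a distribution $p$ on $\cS$
is viewed as an operator on $\cH$. The Bregman divergence of $F$ is
$D_F(u,w)=F(u)-F(w)-(u-w)^T\nabla F(w)$. In a graph, $w_a=\sum_{e\in\out(a)}w_e$
is the flow leaving the vertex $a$.

\section{Diagonal forecasters}

Figure \ref{fig:diag} describes the forecasters that we study. They are the
{\sc cleb} forecasters of \citet{ABL11} with a diagonal Hessian, with the
gradient and projection steps merged. We also allow forced exploration and a
baseline $b$; taking $b=1$ amounts to estimating gains instead of losses. All
parameters may depend on $\cS$ and $n$.

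\begin{figure}[t]
\centering
\fbox{\begin{minipage}{.94\columnwidth}\small
Parameters: strictly convex $C^1$ functions $f_i$ on open intervals $J_i$, with
$F(w)=\sum_if_i(w_i)$ on $\cD=\prod_iJ_i$; points $w_1\in K\cap\cD$ and
$x^\circ\in K$; numbers $\gamma,b\in[0,1]$.

\medskip
In round $t=1,\dots,n$:
\begin{itemize}
\item[(a)] Select, as any function of the past, a distribution $p_t$ on $\cS$
with mean $x_t=(1-\gamma)w_t+\gamma x^\circ$ whose support spans $\Span(\cS)$.
\item[(b)] Play $V_t\sim p_t$ and observe $Y_t$.
\item[(c)] Set $\tl_t=(Y_t-b)P_t^+V_t$, where $P_t=\E_{V\sim p_t}VV^T$.
\item[(d)] Let $w_{t+1}$ minimize $\tl_t^Tw+D_F(w,w_t)$ over $K\cap\cD$. The
minimum is required to exist.
\end{itemize}
\end{minipage}}
\caption{Diagonal forecasters.}\label{fig:diag}
\end{figure}

Two facts are used repeatedly. First, if $w_{t+1}+\delta z\in K$ for small
$\delta>0$, then
\begin{equation}\label{eq:opt}
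z^T\big(\nabla F(w_{t+1})-\nabla F(w_t)+\tl_t\big)\ge0 .
\end{equation}
Second, for $z\in\Span(\cS)$, the function $k(v)=z^TP_t^+v$ is the only linear
function on $\Span(\cS)$ such that
\begin{equation}\label{eq:rep}
\E_{V\sim p_t}[k(V)V]=z .
\end{equation}
In particular, for $z\in\cH$, the conditional mean of $z^T\tl_t$ is
$z^T(\ell_t-b\lambda)=z^T\ell_t$. The next lemma is standard; compare Theorem 2
of \citet{ABL11}.

\begin{lemma}\label{lem:omd}
If $w_1$ minimizes $F$ on $K\cap\cD$, then for every $u\in K\cap\cD$,
$$
\E\sum_{t=1}^n\ell_t^T(V_t-u)\le\gamma n+F(u)-F(w_1)+\sum_{t=1}^n\E\Delta_t,
$$
where $\Delta_t=\tl_t^T(w_t-w_{t+1})-D_F(w_{t+1},w_t)$.
\end{lemma}
\begin{proof}
With $z=u-w_{t+1}$, inequality \eqref{eq:opt} reads
$\tl_t^T(w_t-u)\le D_F(u,w_t)-D_F(u,w_{t+1})+\Delta_t$. Sum over $t$ and take
expectations. Conclude with $D_F(u,w_1)\le F(u)-F(w_1)$ and
$\ell_t^T(x_t-w_t)\le\gamma$.
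\end{proof}

\section{Path Planning}

In this section $\cS$ is the set of paths of a graph $G$, and
$\Gamma=\Gamma(G)$. The average of two distinct paths shows that
$\Gamma\ge1/\sqrt2$.

\begin{theorem}[minimax regret, every graph]\label{th:main}
There are universal constants $c,C>0$ such that, for every $G$ and every
$n\ge1$,
$$
c\,\min\big(n,\Gamma\sqrt n\big)\le R_n(\cS)\le C\min\big(n,\Gamma\sqrt n\big).
$$
\end{theorem}

The upper bound follows from Theorems \ref{th:linpoly} and \ref{th:rewire}
below and from $\oR_n\le n$. The lower bound is Theorem \ref{th:graphlb}.

\subsection{The concave program}

\begin{example}
For $d$ parallel edges, $\Gamma=(d-1)/\sqrt d$, and $\Gamma$ is additive for
graphs in series. Now take the last graph of Table \ref{tab:graphs}, and give
the edge $i\to j$ length $l_e=j-i$. Every unit flow has $\sum_el_ew_e=k$, so by
Cauchy--Schwarz, $\Gamma^2\le k\sum_e1/l_e\le k^2(1+\log k)$. Conversely, let
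$H=\sum_{l\le k/2}1/l$ and draw $l\le k/2$ with probability $1/(lH)$. Visit $0$,
$k$ and all vertices of a uniformly chosen residue class modulo $l$. For
$i,l\le k/2$, the edge $i\to i+l$ receives flow at least $1/(l^2H)$. Hence
$\Gamma\ge k(H-1)/(2\sqrt H)$.
\end{example}

Both halves of Theorem \ref{th:main} start from the optimality conditions of
\eqref{eq:gamma}.

\begin{lemma}\label{lem:saddle}
There are a unit flow $w^*$ and, at each vertex $a$ other than the sink, an edge
$h(a)$ maximizing $w^*_e$ over $\out(a)$, with the following property. If $B$ is
the set of all remaining edges, then $w^*>0$ on $B$ and
\begin{equation}\label{eq:saddle}
\sum_{e\in B}\sqrt{w^*_e}=\Gamma,\qquad
\sum_{e\in B}\frac{u_e}{\sqrt{w^*_e}}\le2\Gamma\quad\text{for all }u\in K.
\end{equation}
\end{lemma}
\begin{proof}
Let $\alpha$ range over the vectors whose restriction to each $\out(a)$ is a
probability vector. The function $\sum_e(1-\alpha_e)\sqrt{w_e}$ is concave in
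$w$ and affine in $\alpha$. It has a saddle point $(w^*,\alpha)$, with value
$\Gamma$. At each vertex, $\alpha$ is supported on edges of maximal flow. Let
$h(a)$ maximize $\alpha_e$ over $\out(a)$. The equality in \eqref{eq:saddle}
follows, and $\alpha_e\le1/2$ on $B$. The square root has infinite slope at
zero, so $w^*_e>0$ whenever $\alpha_e<1$. Differentiating in the direction
$u-w^*$ gives $\sum_{e:\alpha_e<1}(1-\alpha_e)u_e/\sqrt{w^*_e}\le\Gamma$.
\end{proof}

The edges $h(a)$ form a spanning tree $\cT$ directed toward the sink. The
{\em ancestors} of $a$ are the vertices reached from $a$ in $\cT$, including
$a$. An edge $e$ has {\em class} $j\ge0$ if $2^{-j}\le w^*_e<2^{-j+1}$.

\subsection{{\sc linpoly} on a graph}

Let $\Lambda=\Lambda(G)=\max_{w\in K}\sum_e\sqrt{w_e}$. Here {\sc linpoly} is
the diagonal forecaster with $f_e(s)=-2\sqrt s/\eta$ on $(0,\infty)$, $b=0$, and
$w_1=x^\circ$ equal to the maximizer defining $\Lambda$. It draws $V_t$ by
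walking from the source, leaving each vertex $a$ through $e$ with probability
$x_{e,t}/x_{a,t}$. Square root potentials and estimates of the form
\eqref{eq:markov} were used for paths by \citet{MFJRF25} and \citet{IJLMT25}. We
need a bound with neither logarithms nor additive terms.

\begin{theorem}[{\sc linpoly}, paths]\label{th:linpoly}
If $n\ge8\Lambda^2$, then {\sc linpoly} with $\eta=1/\sqrt{2n}$ and
$\gamma=4\Lambda^2/n$ satisfies $\oR_n\le8\Lambda\sqrt n$. For smaller $n$, every
forecaster satisfies this bound.
\end{theorem}
\begin{proof}
We drop the index $t$. For an edge $e$ from $a$ to $a'$, set
\begin{equation}\label{eq:markov}
\psi_e(v)=\frac{v_e}{x_e}-\frac{v_a}{x_a},\qquad \hat\ell_e=Y\psi_e(V).
\end{equation}
Given any $\ell\in\R^d$, let $J(a)$ be the expected loss of the walk from $a$ to
the sink. By the Markov property,
$\E[\psi_e(V)\ell^TV]=\ell_e+J(a')-J(a)$. Every $z\in\cH$ is a circulation, so
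$\sum_ez_e\psi_e$ satisfies \eqref{eq:rep}. Thus $z^T\tl=z^T\hat\ell$ on $\cH$,
and we may use $\hat\ell$ to bound $\Delta$.

As in Lemma \ref{lem:saddle}, $\sum_eu_e/\sqrt{x^\circ_e}\le\Lambda$ for all
$u\in K$. Hence $x^\circ_e\ge\Lambda^{-2}$ and $x_e\ge4/n$. Also $w_e\le2x_e$ and
$\hat\ell_e\ge-1/x_e$, so $\rho_e=\eta\sqrt{w_e}\,\hat\ell_e\ge-1/2$. Maximizing
over each coordinate separately,
$$
\Delta\le\sum_e\sup_{s>0}\Big\{\hat\ell_e(w_e-s)
-\frac{(\sqrt s-\sqrt{w_e})^2}{\eta\sqrt{w_e}}\Big\}
=\sum_e\frac{\eta w_e^{3/2}\hat\ell_e^2}{1+\rho_e}
\le2\eta\sum_ew_e^{3/2}\hat\ell_e^2 .
$$
The conditional mean of $\psi_e(V)^2$ is $1/x_e-1/x_a\le2/w_e$. Therefore
$\E\Delta\le4\eta\Lambda$. Since $K\cap\cD$ is dense in $K$, Lemma \ref{lem:omd}
gives
$\oR_n\le4\Lambda^2+2\Lambda/\eta+4\eta\Lambda n\le5\sqrt2\,\Lambda\sqrt n$.
\end{proof}

\subsection{Rewiring the graph}

The quantity $\Lambda$ can be much larger than $\Gamma$. For a chain of $k$
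vertices, each joined to the source and to the sink, $\Lambda\ge k$ while
$\Gamma\le2\sqrt k$. The remedy is to replace the tree $\cT$ by shortcuts.
\citet{MFJRF25} used centroid shortcuts to make all paths short. To lose only a
constant we use tree contraction \citep{MR85}, separately for each class.

\begin{theorem}\label{th:rewire}
There are a directed acyclic graph $G'$ with $O(d\log d)$ edges and a
nonnegative matrix $\Pi$ mapping the set of paths of $G'$ onto the set of paths
of $G$, such that $\Lambda(G')\le C\,\Gamma(G)$ for a universal constant $C$.
\end{theorem}

Playing $\Pi V'_t$ in $G$ is the same as playing $V'_t$ in $G'$ against the
losses $\Pi^T\ell_t$, which satisfy the $L_2$ assumption. So {\sc linpoly} on
$G'$ has regret at most $8C\Gamma\sqrt n$ on $G$.

\medskip
\begin{proof}
Each node of $G'$ will lie above a vertex of $G$. Each edge will be labeled by a
directed path of $G$, possibly empty, joining the vertices below its ends. The
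matrix $\Pi$ adds up the labels.

\medskip\noindent{\em First step: connectors.}
For a set $A$ of vertices we build an acyclic network $N(A)$ with an entry $a^-$
and an exit $a^+$ above each $a\in A$. It has a route from $a^-$ to $a'^+$
exactly when $a'$ is an ancestor of $a$.

The ancestor relation makes $A$ a forest, in which at least half of the vertices
have at most one child. Among these, keep those whose depth has the more
frequent parity. This gives a set $A_0$ with $|A_0|\ge|A|/4$, none of whose
elements is the parent of another. Build $N(A\setminus A_0)$ recursively, and
call its entries and exits {\em inner}. Add the following edges.
\begin{itemize}
\item For $a\in A\setminus A_0$, join $a^-$ to the inner entry of $a$, and the
inner exit of $a$ to $a^+$.
\item For $a\in A_0$, join $a^-$ to $a^+$. If $a$ has a parent, join $a^-$ to
the inner entry of the parent. If $a$ has a child, join the inner exit of the
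child to $a^+$.
\end{itemize}
Every edge leads from a vertex to an ancestor, and we label it by the
corresponding path of $\cT$. Conversely, let $a'\neq a$ be an ancestor of $a$.
Replace $a$ by its parent if $a\in A_0$, and $a'$ by its child if $a'\in A_0$.
This gives a vertex and one of its ancestors, both outside $A_0$, so a route
exists by induction.

Level $i\ge0$ of the recursion has at most $3(3/4)^i|A|$ edges, and a route uses
at most two of them. By Cauchy--Schwarz, a flow $w'$ of total value $M$ from
entries to exits satisfies
\begin{equation}\label{eq:conn}
\sum_{f\in N(A)}\sqrt{w'_f}\le\sum_{i\ge0}\sqrt{6(3/4)^i|A|M}\le19\sqrt{|A|M}.
\end{equation}

\medskip\noindent{\em Second step: assembly.}
Add to $B$ two dummy edges with $w^*=1$, one entering the source and one leaving
the sink. Let $B_j$ consist of the edges of this enlarged set that have class
$j$. Let $B_{\le j}=\bigcup_{i\le j}B_i$ and $N_j=|B_{\le j}|$, and let $A_j$ be
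the set of vertices of $G$ incident to $B_{\le j}$.

Start $G'$ with disjoint copies of all these edges, labeled by themselves. The
dummy edges have empty labels, and their free ends are the source and the sink
of $G'$. For each nonempty $B_j$, and each of the two pairs
$(X,X')=(B_j,B_{\le j})$ and $(B_{\le j},B_j)$, add a new copy of $N(A_j)$. Join
the end of each $e\in X$ to the entry above its head. Join the exit above the
tail of each $e'\in X'$ to the start of $e'$. These links have empty labels, and
the free ends of the dummy edges are not linked.

A cycle of $G'$ would use an edge of $B$ and so produce a cycle of $G$. Hence
$G'$ is acyclic, and its paths map to paths of $G$. Conversely, a path of $G$ is
a sequence of edges of $\bigcup_jB_j$ separated by paths of $\cT$. Two
consecutive ones are joined by a connector of the larger of their classes. So
$\Pi$ is onto. Finally, delete all edges that lie on no source--sink path. By
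\eqref{eq:saddle}, $w^*_e\ge1/(4\Gamma^2)\ge1/(4d^2)$ on $B$. There are thus
$O(\log d)$ classes, each contributing $O(d)$ edges.

\medskip\noindent{\em Third step: the value of $\Lambda(G')$.}
Let $w'$ be a unit flow of $G'$, and let $M_j$ be its total on the copies of
$B_j$. Each connector of class $j$ carries a flow of value at most $M_j$, and
$|A_j|\le2N_j$. It has at most $2N_j$ links, with total flow at most $2M_j$. By
\eqref{eq:conn} and Cauchy--Schwarz, a connector and its links contribute at
most $29\sqrt{N_jM_j}$. The copies of $B_j$ contribute at most $\sqrt{N_jM_j}$.
Thus
$$
\sum_f\sqrt{w'_f}\le59\sum_j\sqrt{N_jM_j}
\le59\Big(\sum_j2^{-j/2}N_j\Big)^{1/2}\Big(\sum_j2^{j/2}M_j\Big)^{1/2}.
$$
By \eqref{eq:saddle} with $u=\Pi w'$, the last two sums are at most
$(\Gamma+2)/(1-2^{-1/2})$ and $\sqrt2(2\Gamma+2)$. We conclude with
$\Gamma\ge1/\sqrt2$.
\end{proof}

\section{Slices of the Cube}

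Here and in Theorem \ref{th:diaglb} we assume that no coordinate is constant on
$\cS$. On a slice, $\phi(w)=-\sum_i\log(w_i(1-w_i))$ is a self-concordant
barrier for $K$. With the sampling scheme of \citet{AHR08} it gives regret
$O(d^{3/2}\sqrt{n\log n})$. We show that better sampling makes it as good as
exponential weights, up to logarithms.

\begin{theorem}[logarithmic barrier, slices]\label{th:slice}
If $\cS$ is a slice and $n\ge2$, then some diagonal forecaster with
$F=\phi/\eta$ and $b=0$ satisfies
$$
\oR_n\le32\sqrt{dn\log|\cS|\,\log(4d)\log n}+64\,d^2\log n .
$$
\end{theorem}

By the second line of Table \ref{tab:graphs} with equal $d_i$, the leading term
is optimal up to logarithms. Let $M_w$ be the inverse of the Hessian of $\phi$
at $w$, restricted to $\cH$. The next lemma supplies the sampling distributions.
Its proof tracks entropy along a martingale, an idea familiar from stochastic
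localization \citep{Eld20}.

\begin{lemma}\label{lem:design}
If $\cS$ is a slice, then every $w\in K\cap(0,1)^d$ is the mean of a
distribution $p^w$ with full support such that
$$\Tr\big(M_w\Sigma(p^w)^{-1}\big)\le\kappa:=64\log(4d)\log|\cS|.$$
\end{lemma}
\begin{proof}
For $y$ in the relative interior of $K$, let $q_y$ be the distribution of
maximal entropy with mean $y$, and let $S(y)\in[0,\log|\cS|]$ be its entropy. By
duality for exponential families, $q_y$ has full support and $S$ is smooth, with
Hessian $-\Sigma(q_y)^{-1}$ on $\cH$.

Let $X$ be a Brownian motion in $w+\cH$ started at $w$, with covariance $M_w$ per
unit time. Its $i$th coordinate has variance at most $\delta_i^2$ per unit time,
where $\delta_i=\min(w_i,1-w_i)$. Let $\tau$ be the first time at which some
coordinate $i$ is at distance $\delta_i/2$ from $w_i$. Because $\cS$ is a slice,
$X$ stays in a compact subset of the relative interior of $K$ until time $\tau$.
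For $t_0=1/(8\log(4d))$ we have $\P(\tau\le t_0)\le2de^{-1/(8t_0)}=1/2$.

Draw $\zeta$ uniformly from $[0,t_0]$. Put $q=q_{X_{\min(\zeta,\tau)}}$ and
$p^w=\E q$, which has mean $w$. The event $A=\{\zeta<\tau\}$ has probability at
least $1/2$. By It\^o's formula,
$$
\frac{t_0}2\,\E\big[\IND_A\Tr(M_w\Sigma(q)^{-1})\big]
=S(w)-\E S(X_{\min(t_0,\tau)})\le\log|\cS| .
$$
Now $\Sigma(p^w)\succeq\P(A)\E[\Sigma(q)\,|\,A]$, and
$\Sigma\mapsto\Tr(M_w\Sigma^{-1})$ is convex and nonincreasing. Therefore
$\Tr(M_w\Sigma(p^w)^{-1})\le2\log|\cS|/(t_0\P(A)^2)\le\kappa$.
\end{proof}

\begin{proof}{\bf of Theorem \ref{th:slice}\ }
Let $\eta=\sqrt{d\log n/(\kappa n)}$ and $\gamma=32\kappa d\eta^2$. We may assume
$\gamma\le1/2$, since otherwise the bound exceeds $n$. By the theorem of
\citet{KW60}, some distribution $\pi$ on $\cS$, with mean $x^\circ$, satisfies
$(v-x^\circ)^T\Sigma(\pi)^{-1}(v-x^\circ)\le d$ for all $v\in K$. Let $w_1$
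minimize $\phi$ on $K\cap(0,1)^d$. Take $p_t=(1-\gamma)p^{w_t}+\gamma\pi$, and
write $\Sigma_t=\Sigma(p_t)$. Then
$\Sigma_t\succeq\frac12\Sigma(p^{w_t})+\gamma\Sigma(\pi)$.

By \eqref{eq:rep}, the projection of $\tl_t$ on $\cH$ is
$g_t=Y_t\Sigma_t^{-1}(V_t-x_t)$. Let $a_t=(g_t^TM_{w_t}g_t)^{1/2}$. Lemma
\ref{lem:design} gives $\Tr(M_{w_t}\Sigma_t^{-1})\le2\kappa$. Hence
$$
\E a_t^2\le2\kappa,\qquad
a_t^2\le2\kappa\,(V_t-x_t)^T\Sigma_t^{-1}(V_t-x_t)\le\frac{8\kappa d}\gamma
=\frac1{4\eta^2}.
$$
Self-concordance gives $D_\phi(w,w_t)\ge\rho-\log(1+\rho)$, where $\rho$ is the
norm of $w-w_t$ defined by $\nabla^2\phi(w_t)$
\citep[Theorem 4.1.7]{Nes04}. Since $\eta a_t\le1/2$, maximizing over $\rho$
yields $\eta\Delta_t\le-\eta a_t-\log(1-\eta a_t)\le\eta^2a_t^2$.

For $v\in\cS$, the point $u=(1-1/n)v+w_1/n$ satisfies
$\phi(u)-\phi(w_1)\le2d\log n$. Lemma \ref{lem:omd} now gives
$\oR_n\le1+\gamma n+2d\log n/\eta+2\kappa\eta n$, which implies the claim.
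\end{proof}

\section{Lower Bounds}

We first complete the proof of Theorem \ref{th:main}. As in \citet{DHK08} and
\citet{ABL11}, the adversary hides many independent signs, and as in
\citet{CHK17}, one common noise masks them all. Two further ingredients are
needed on a general graph. The adversary withdraws the signal from any edge that
is explored too often. We also construct a flow that profits from the signs on
all scales at once.

\begin{theorem}\label{th:graphlb}
For every graph and every $n\ge1$,
$R_n(\cS)\ge10^{-11}\min(n,\Gamma\sqrt n)$.
\end{theorem}
\begin{proof}
Write $w$ for the flow $w^*$ of Lemma \ref{lem:saddle}, and
$W(X)=\sum_{e\in X}\sqrt{w_e}$ for a set $X$ of edges.

\medskip\noindent{\em First step: the edges that carry the signal.}
Ignoring directions, let $\cT'$ be a maximum spanning tree for the weights
$2\sqrt{w_e}$ on $\cT$ and $\sqrt{w_e}$ on $B$. Set $I=B\setminus\cT'$. By
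maximality, $W(\cT'\setminus\cT)\ge2W(\cT\setminus\cT')$, and
\begin{equation}\label{eq:cycle}
w_f\ge w_e/4\quad\text{if $f$ is on the cycle that $e\in I$ closes in $\cT'$.}
\end{equation}
Root $\cT'$ at the sink. The edge joining a vertex $a$ to its parent has flow at
most $w_a$. Since $h(a)$ has maximal flow in $\out(a)$, concavity gives
$$
\sqrt{w_a}-\sqrt{w_{h(a)}}
\le\sum_{e\in\out(a)\cap B}\Big(\sqrt{w_{h(a)}+w_e}-\sqrt{w_{h(a)}}\Big)
\le(\sqrt2-1)\,W(\out(a)\cap B).
$$
Summing over $a$, we get
$\frac12W(\cT'\setminus\cT)\le W(\cT')-W(\cT)\le(\sqrt2-1)\Gamma$. Hence
$W(I)\ge(3-2\sqrt2)\Gamma$. If $I_j$ is the set of edges of $I$ of class $j$,
then
$$
Q:=\sum_j2^{-j/2}|I_j|\ge W(I)/\sqrt2\ge\Gamma/9 .
$$

\medskip\noindent{\em Second step: the comparator.}
Fix $j$ with $k=|I_j|\ge1$. For $y\in\R^{I_j}$, let $z(y)$ be the unique
circulation supported on $I_j\cup\cT'$ that equals $y$ on $I_j$. Give the head of
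each $e\in I_j$ the charge $y_e$, and its tail the charge $-y_e$. List these $2k$
charges in a depth-first order of the vertices of $\cT'$. Cut the list into
blocks of eight, the last one possibly shorter. Let $E_j$ be the space of those
$y$ for which every block has total charge zero. The sum of all charges always
vanishes, so $E_j$ has codimension at most $\lceil k/4\rceil-1\le k/4$.

For $f\in\cT'$, the value $z_f(y)$ is, up to sign, the total charge of the
subtree below $f$. This subtree occupies an interval of the list, which cuts at
most two blocks. If $y\in E_j\cap[-1,1]^{I_j}$, any part of a block has charge at
most $4$ in absolute value. Thus $|z_f(y)|\le8$. By \eqref{eq:cycle}, moreover,
$z_f(y)=0$ unless $2^{-j}\le4w_f$.

Let $\sigma$ be uniform on $\{-1,1\}^I$. Let $y^j$ maximize
$\sum_{e\in I_j}\sigma_ey_e$ over $E_j\cap[-1,1]^{I_j}$, and put
$$
Z=\frac1{128}\sum_j2^{-j}z(y^j).
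$$
Summing a geometric series gives $|Z_e|\le w_e/2$ on every edge. So $U=w+Z$ is a
unit flow, determined by $\sigma$. Let $\eps=10^{-6}/\max(\sqrt n,\Gamma)$, and
$\eps_e=2^{j/2}\eps$ for $e\in I_j$. By Lemma \ref{lem:signs} in the appendix,
\begin{equation}\label{eq:gain}
\E\sum_{e\in I}\eps_e\sigma_eZ_e\ge\frac{\eps Q}{128\cdot40}.
\end{equation}

\medskip\noindent{\em Third step: the adversary.}
Describe the forecaster by the conditional law of $V_t$ given the history
$(V_s,Y_s)_{s<t}$, and let $x_t$ be the mean of this law. Let $\theta_t$ vanish
outside $I$, and for $e\in I$ set
$$
\theta_{e,t}=\begin{cases}-\eps_e\sigma_e&\text{if }x_{e,t}\le2w_e,\\
\eps_e&\text{otherwise.}\end{cases}
$$
The $\sigma$-adversary gives the path $v$ the loss $\xi_t+\theta_t^Tv$. Here the
$\xi_t$ are independent, with density $g(s)=4\cos^2(2\pi(s-\frac12))$ on
$[\frac14,\frac34]$. By \eqref{eq:saddle}, $|\theta_t^Tv|\le3\eps\Gamma\le1/4$,
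so all path losses lie in $[0,1]$.

These path losses come from nonnegative edge losses. Indeed, let $\delta(a)$ be
the distance from the source to $a$ for the lengths $\theta_t$. Give an edge $e$
from $a$ to $a'$ the loss $\theta_{e,t}+\delta(a)-\delta(a')\ge0$, and add
$\xi_t+\delta(\text{sink})\ge0$ on the edges leaving the source.

Let $r_{e,t}=(x_{e,t}-w_e)\IND\{x_{e,t}\le2w_e\}\in[-w_e,w_e]$. Then
\begin{equation}\label{eq:edge}
\theta_{e,t}(x_{e,t}-U_e)\ge\eps_e\sigma_e(Z_e-r_{e,t}).
\end{equation}
This is an equality if $x_{e,t}\le2w_e$. Otherwise the left side is at least
$\eps_ew_e/2\ge\eps_e|Z_e|$.

\medskip\noindent{\em Fourth step: information inequality.}
We have $\int((\sqrt g)')^2=4\pi^2$. So the Hellinger affinity
$\int\sqrt{g(s)g(s+\delta)}\,ds$ is at least $1-2\pi^2\delta^2$ for every real
$\delta$. Compare two sign vectors that differ only at $e$. Given the history and
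$V_t$, the two laws of $Y_t$ coincide unless $V_{e,t}=1$ and $x_{e,t}\le2w_e$. In
that case they differ by a shift of $2\eps_e$. For every history, the two laws of
$(V_t,Y_t)$ therefore have affinity at least
$1-16\pi^2w_e\eps_e^2\ge1-32\pi^2\eps^2$.

By induction, the laws of the whole history have affinity at least
$1-32\pi^2n\eps^2$. Their total variation distance is thus at most
$8\pi\eps\sqrt n$. Since $r_{e,t}$ is a function of the history, we get
$\E[\sigma_er_{e,t}]\le8\pi\eps\sqrt n\,w_e$.

Against the $\sigma$-adversary, $\oR_n$ is at least the expectation of
$\sum_t\theta_t^T(x_t-U)$. Average over $\sigma$, and use \eqref{eq:gain},
\eqref{eq:edge} and $\sum_{e\in I}\eps_ew_e\le2\eps Q$. This gives
$$
\sup\oR_n\ge n\eps Q\Big(\frac1{5120}-16\pi\eps\sqrt n\Big)
\ge10^{-4}n\eps Q\ge10^{-11}\min(n,\Gamma\sqrt n).
$$
\end{proof}

\begin{remark}[$L_\infty$ assumption]
Suppose that all paths have $m$ edges, that the adversary may use any
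$\ell_t\in[0,1]^d$, and that $n\ge m^2\Gamma^2$. Then the minimax regret is
$m\Gamma\sqrt n$ up to universal constants. For the upper bound, divide the
losses by $m$. For the lower bound, take $\ell_{e,t}=\xi_t+m\theta_{e,t}$ in the
proof above.
\end{remark}

We turn to sets that are not slices. On any set, a diagonal forecaster achieves
regret $O(n^{2/3})$. To see this, take $F(w)=\|w\|_2^2/(2\eta)$ and mix in the
uniform distribution on $\cS$ with weight $\gamma$. Then
$\E\Delta_t\le\eta\E\Tr(P_t^+)/2=O(\eta/\gamma)$, and Lemma \ref{lem:omd} applies
with $\eta=n^{-2/3}$ and $\gamma=n^{-1/3}$. \citet{BP16} obtained the same
exponent, with high probability, for the entropic forecaster of \citet{CTPL15}.
It cannot be improved.

\begin{theorem}\label{th:diaglb}
If $\cS$ is not a slice, there are $c>0$ and $n_0$, depending only on $\cS$, such
that for $n\ge n_0$ every diagonal forecaster satisfies
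$\sup\oR_n\ge c\,n^{2/3}$.
\end{theorem}

The idea is that small regret lets the adversary hold the forecaster close to
any chosen point of a facet. There, actions outside the facet are rare, and
between two of them $\nabla F(w_t)$ drifts at constant speed. If the facet is
oblique, a diagonal Hessian cannot absorb this drift at all of its points.

\medskip
\begin{proof}
Constants depend only on $\cS$, the horizon $n$ is large, and $\|\cdot\|$ is the
$\ell_1$ norm. Let $R=\max(1,\sup\oR_n)$. We may assume $R\le n^{2/3}$.

\medskip\noindent{\em First step: an oblique facet.}
If every facet of $K$ had a constant coordinate, $\cS$ would be a slice. So there
is a facet $\Phi$ on which no coordinate is constant. Using $\lambda^Tv=1$,
choose a linear function $s$, nonnegative on $K$, whose zero set in $K$ is
$\Phi$. Choose $z\in\cH$ with $s(z)=1$. Let $U$ be a closed ball of full
dimension in the relative interior of $\Phi$ that avoids every proper subspace of
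$\Span(\Phi)$ spanned by actions.

Fix $r>0$ small enough for Lemma \ref{lem:drift}. Decrease it so that the points
of $K$ within $2r$ of $U$ lie on no other facet and have all coordinates in an
interval $[\rho,1-\rho]$ with $\rho>0$.

\medskip\noindent{\em Second step: a point where $F$ is weakly curved.}
Let $\mathbf e_i$ be a basis vector. Against the constant loss $\mathbf e_i$ we
have $\sum_t\E x_{i,t}\le R$. Against the constant loss
$\lambda-\lambda_i\mathbf e_i$ we have $\lambda_i\sum_t\E(1-x_{i,t})\le R$.
Together these imply $\gamma\le CR/n$, and so $\|x_t-w_t\|\le CR/n\le r$.

In the first game there is also a round $t\le CR$ with
$\P(w_{i,t}\le\rho)\ge1/2$. By Lemma \ref{lem:dual},
$\E|f_i'(w_{i,t})-f_i'(w_{i,1})|\le C'R$. Markov's inequality shows that some
$a\le\rho$ in $J_i$ has $|f_i'(a)-f_i'(w_{i,1})|\le3C'R$. The second game gives a
similar point $a'\ge1-\rho$. Hence $[\rho,1-\rho]\subset J_i$, and $f_i'$
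increases by $O(R)$ on this interval.

We use the Hardy--Littlewood maximal inequality in the following form. If a
nondecreasing function $g$ increases by $D$ on an interval, then the points $a$
such that $|g(a')-g(a)|>\theta|a'-a|$ for some $a'$ have measure at most
$2D/\theta$. Each coordinate of a uniform point of $U$ has a bounded density. By
a union bound, some $u\in U$ satisfies
\begin{equation}\label{eq:flat}
\|\nabla F(w)-\nabla F(u)\|\le CR\,\|w-u\|
\quad\text{for all }w\in[\rho,1-\rho]^d .
\end{equation}

\medskip\noindent{\em Third step: holding the forecaster near $u$.}
Let $A\ge1$ be a constant to be chosen; $C_1,\dots,C_4$ will not depend on it.
Put $u'=u+(AR/n)z\in K$. Choose $y\in\{\frac14,\frac34\}$ with $|y-b|\ge1/4$. For
a small constant $\eps\le\min_i\lambda_i/4$, the adversary plays
$$
\ell_t=y\lambda+\eps\,\sign(x_t-u').
$$
This is allowed, since $0\le\ell_t\le\lambda$. Comparison with $u'$ gives
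$\eps\sum_t\E\|x_t-u'\|\le R$. It follows that
\begin{equation}\label{eq:near}
\sum_{t=1}^n\E\|w_t-u\|\le C_1AR,\qquad
\sum_{t=1}^n\P(w_t\in\Phi)\le C_2\,n/A ,
\end{equation}
the latter because $s(u')=AR/n$. Call round $t$ {\em bad} if $\|w_t-u\|>r$ or
$V_t\notin\Phi$. The conditional probability that $V_t\notin\Phi$ is at most a
constant times $s(x_t)$. So the expected number of bad rounds is at most $C_3AR$,
where we take $C_3\ge1$.

\medskip\noindent{\em Fourth step: the drift.}
Let $\varsigma=\sign(y-b)$ and $\Theta_t=\varsigma z^T\nabla F(w_t)$. When
$\|w_t-u\|\le r$, set $\xi_t=-\varsigma z^T\tl_t\IND\{V_t\in\Phi\}$. Recall that
$|Y_t-y|\le\eps d$. By Lemma \ref{lem:drift}, for small $\eps$, the variable
$\xi_t$ is bounded by a constant and has conditional mean at least a constant
$c_0>0$. In the other rounds set $\xi_t=c_0$.

Suppose that rounds $t$ and $t+1$ are not bad. If $w_{t+1}\notin\Phi$, then
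\eqref{eq:opt} holds for both $z$ and $-z$, so $\Theta_{t+1}-\Theta_t=\xi_t$. In
any case this increment is bounded, by Lemmas \ref{lem:dual} and
\ref{lem:drift}. Thus
$$
\Theta_{t+1}-\Theta_t\ge\xi_t-C_4\IND\{w_{t+1}\in\Phi\}.
$$

Let $L=\lfloor n/(24C_3AR)\rfloor$, which tends to infinity with $n$. Draw $t$
uniformly from $\{1,\dots,\lceil n/2\rceil\}$. Each of the following events has
probability at most $1/6$.
\begin{itemize}
\item One of the rounds $t,\dots,t+L$ is bad. This follows from the choice of
$L$.
\item $\xi_t+\dots+\xi_{t+L-1}<c_0L/2$. This follows from Chebyshev's inequality
for martingales.
\item More than $c_0L/(4C_4)$ of the points $w_{t+1},\dots,w_{t+L}$ lie in
$\Phi$. This follows from \eqref{eq:near} and Markov's inequality, once $A$ is
large enough.
\end{itemize}
Outside these events, \eqref{eq:flat} gives
$$
c_0L/4\le\Theta_{t+L}-\Theta_t\le CR\big(\|w_t-u\|+\|w_{t+L}-u\|\big).
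$$
Taking expectations and using \eqref{eq:near}, we obtain $L\le CR^2/n$. By the
definition of $L$, this gives $n^2\le C'R^3$.
\end{proof}

\appendix

\section{Technical lemmas}

\begin{lemma}\label{lem:signs}
Let $E\subset\R^k$ be a subspace of codimension at most $k/4$, and let $\sigma$
be uniform on $\{-1,1\}^k$. Then
$\E\max_{y\in E\cap[-1,1]^k}\sigma^Ty\ge k/40$.
\end{lemma}
\begin{proof}
By duality the maximum equals $\min_{g\in E^\perp}\|\sigma-g\|_1$. This is at
least the Hamming distance from $\sigma$ to $\{\sign(g):g\in E^\perp\}$, where
$\sign(0)=1$. That set has VC dimension at most $k/4$. By Sauer's lemma it has
at most $2^{kh(1/4)}$ elements, where $h$ is the binary entropy.

Let $\tau$ be an element nearest to $\sigma$, and let $Dk$ be their expected
distance. The vector $\sigma$ is determined by $\tau$ and the products
$\sigma_i\tau_i$. Subadditivity of entropy and concavity of $h$ give
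$k\le kh(1/4)+kh(D)$. Thus $h(D)\ge0.188>h(1/40)$, and $D\ge1/40$.
\end{proof}

\begin{lemma}\label{lem:dual}
There is a constant $C$, depending only on $\cS$, such that every diagonal
forecaster satisfies $\E\|\tl_t\|\le C$ and
$\|\nabla F(w_{t+1})-\nabla F(w_t)\|\le C\|\tl_t\|$.
\end{lemma}
\begin{proof}
If a matrix $X$ has full column rank, then $(X^TDX)^{-1}X^TD$ is bounded
uniformly over positive diagonal matrices $D$ \citep{Ste89}. By continuity this
extends to nonnegative diagonal $D$ with $X^TDX$ invertible. Let the rows of $X$
be the actions, written in an orthonormal basis of $\Span(\cS)$, and let $D$ have
diagonal $p_t$. The columns of this matrix are the vectors $p_t(v)P_t^+v$. The
first claim follows.

For the second, let $\delta=w_{t+1}-w_t$ and
$\theta=\nabla F(w_{t+1})-\nabla F(w_t)$. Since $F$ is separable, $\theta_i$ and
$\delta_i$ have the same sign. Consider the coordinates together with one linear
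function for each facet of $K$, nonnegative on $K$ and defining that facet. Let
$\mathcal C$ be the cone of those $g\in\cH$ at which each of these functions
either vanishes or has the same strict sign as at $\delta$. Only finitely many
such polyhedral cones exist. Fix a finite set of generators for each.

If $\theta_i\neq0$, some generator $g$ of $\mathcal C$ has $g_i\neq0$, because
$\delta\in\mathcal C$. A facet function that vanishes at $w_{t+1}$ is nonpositive
at $\delta$, and hence at $g$. So \eqref{eq:opt} applies to $z=-g$. All terms of
$\theta^Tg$ are nonnegative, and we obtain
$|\theta_i||g_i|\le\theta^Tg\le-\tl_t^Tg$.
\end{proof}

\begin{lemma}\label{lem:drift}
Let $\Phi,s,z,U$ be as in the proof of Theorem \ref{th:diaglb}. There are
$r,c,C>0$ with the following property. Let $V$ be a random action whose support
spans $\Span(\cS)$ and whose mean is within $2r$ of $U$, and let $P=\E VV^T$.
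Then
$$
\|P^+v\|\le C\quad\text{for }v\in\cS\cap\Phi,\qquad
\E\big[z^TP^+V\,\IND\{V\in\Phi\}\big]\le-c .
$$
\end{lemma}
\begin{proof}
Let $q=\P(V\notin\Phi)$. Then $0<q=O(r)$, and both $\E s(V)$ and $\E s(V)^2$ are
of order $q$. For small $r$, there is $c_1>0$ with
$\E(g^TV)^2\ge c_1\|g\|^2$ for all $g\in\Span(\Phi)$. Otherwise, by compactness,
some distribution with mean in $U$ would be supported in a proper subspace of
$\Span(\Phi)$, contrary to the choice of $U$.

For a fixed $y\in\Span(\cS)$, write $y^TP^+v=\alpha s(v)+g^Tv$ on $\Span(\cS)$,
with $g\in\Span(\Phi)$. Applying $s$ and $g$ to \eqref{eq:rep} gives
\begin{align*}
\alpha\E s(V)^2+\E[s(V)g^TV]&=s(y),\\
\alpha\E[s(V)g^TV]+\E(g^TV)^2&=g^Ty .
\end{align*}
Hence $|\alpha|q=O(1+q\|g\|)$ and $\|g\|=O(1+|\alpha|q)$. For small $r$ it
follows that $\|g\|=O(1)$. Since $s$ vanishes on $\Phi$, letting $y$ range over a
basis proves the first claim.

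Now take $y=z$. The first equation gives $\alpha\E s(V)^2=1-O(q)$. For small $r$,
therefore,
$$
\E\big[z^TP^+V\,\IND\{V\notin\Phi\}\big]=\alpha\E s(V)+O(q)\ge c .
$$
Finally, \eqref{eq:rep} gives $\E[z^TP^+V]=\lambda^Tz=0$, and the second claim
follows.
\end{proof}

\end{document}
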